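\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\Large\bf AN EXPONENTIAL SEPARATION BETWEEN GAIN-ONLY\\ AND FULL-KERNEL NEURAL OPERATORS\\ FOR REACTION-DIFFUSION BACKSTEPPING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazquez and Krstic proposed learning only the gain of a backstepping controller and using the exact kernel in the stability proof, with the expectation of smaller networks. We quantify the saving for the one-dimensional reaction-diffusion equation with Dirichlet actuation, when the reaction coefficient and its first $r\geq1$ derivatives are bounded by a large number $B$. A gain-only DeepONet with $O(\sqrt B)$ trunk functions stabilizes every such plant. In contrast, if the learned kernel must itself define a Lyapunov functional, as in the full-kernel approach, the least number of trunk functions is $\exp(\Theta(\sqrt B))$ for each fixed $r$. The lower bound holds for every continuous finite-dimensional encoding of the coefficient that determines a coercive Lyapunov functional, with no restriction on the decoder or the feedback law. Likewise, $\exp(O(B\log B))$ gains suffice for the whole class, while doubly exponentially many Lyapunov functionals in $\sqrt B$ are necessary. The $O(\sqrt B)$ bound concerns the trunk and does not bound the branch network. However, the lower bounds already hold on a subclass that one fixed gain stabilizes.

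\medskip\noindent{\bf Keywords}\quad PDE backstepping, neural operators, lower bounds, reaction-diffusion equations, Lyapunov functionals, switched systems

\noindent{\bf MR Subject Classification}\quad 93C20, 93D15, 93D30, 41A46
\end{abstract}

\section{Introduction}

\subsection{Learning backstepping kernels and gains}
A backstepping design assigns to the coefficients of a plant a kernel $K(x,\xi)$, whose trace $K(1,\xi)$ is the feedback gain. Neural operators such as DeepONet~\cite{lu} can learn this assignment, and two ways of using them have been developed. The \emph{full-kernel approach}~\cite{bsk,kbs,adaptive} learns a kernel $\hat K$ and builds the Lyapunov functional from the transformation that $\hat K$ defines. The \emph{gain-only approach} of Vazquez and Krstic~\cite{vk} learns only the gain. Its stability proof uses the exact kernel, which the network never has to produce. Gain approximation has since been extended to Fredholm backstepping~\cite{ks}.

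It is suggested in~\cite{vk} that the second approach needs smaller networks, since its output is a function of one variable. The theorems there give sufficient accuracies, but do not compare sizes. Counting variables would suggest that a size $p^2$ is reduced to $p$. We show that, for reaction-diffusion plants, the gap is exponential.

\subsection{Contribution of this work}
We consider Dirichlet reaction-diffusion plants whose coefficient and its first $r$ derivatives are bounded by $B$. Size is measured in two ways: by the number of trunk functions, and by the cardinality of a finite library from which an output is selected for each plant. A learned kernel is called \emph{valid} if the $L^2$ norm of the state it transforms is nonincreasing in closed loop. For fixed $r\geq1$ and large $B$ we obtain the following bounds, where $C$ is absolute and $\gamma_r>0$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
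\begin{tabular}{l|c|c}
 & trunk functions & library size\\ \hline
stabilizing gains, sufficient (Theorem~\ref{th-gain}) & $C\sqrt B$ & $\exp(CB\log 2B)$\\
valid kernels, necessary (Theorem~\ref{th-lower}) & $\e^{\gamma_r\sqrt B}$ & $2^{\lfloor\exp(\gamma_r\sqrt B)\rfloor}$\\
valid kernels, sufficient (Theorem~\ref{th-upper}) & $\e^{C\sqrt B}$ & $\exp(\e^{C\sqrt B})$
\end{tabular}
\end{center}

The second row is the main result. It does not assume that $\hat K$ is close to $K$, and it holds for any architecture whose output determines a coercive Lyapunov functional. It even holds on a subclass of plants that is stabilized by one fixed gain (Theorem~\ref{th-single}). On that subclass a gain-only operator need not read the coefficient at all, whereas a valid full-kernel operator must read it at exponentially many points. The saving therefore comes from the decision in~\cite{vk} to keep the Lyapunov functional out of the network.

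The first row requires a different notion of accuracy from the one in~\cite{vk}. On the Lipschitz class, with the heat equation as target, the uniform accuracy required there cannot be reached with fewer than about $\e^B/12$ trunk functions (Theorem~\ref{th-uniform}). We instead match finitely many moments of the exact gain.

\subsection{Comparison with earlier results}
Lower bounds in operator learning~\cite{lmk,ls,schaeffer} concern the approximation of an operator in a prescribed norm. They do not apply to a requirement such as validity, which many very different kernels satisfy. In finite dimensions, learning to stabilize can be exponentially hard~\cite{tsiamis,zeng}, because nearby plants may have no common stabilizer. Our hard plants do have a common stabilizer. Ahmadi and Jungers~\cite{aj} bound the complexity of a single Lyapunov function for a stable switched system, whereas we bound the information about the plant that any Lyapunov functional must carry. Modal feedback~\cite{triggiani} uses $O(\sqrt B)$ eigenfunctions, but these change with the plant and so do not form a trunk. We know of no earlier separation between the two neural backstepping approaches.

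Several of our tools are classical. A common invariant set remains invariant under switching~\cite{bm}. The frequency-domain step in Section~\ref{sect-nocommon} is a waterbed argument in the spirit of~\cite{fz}. Antipodal arguments for continuous encodings go back to~\cite{dhm}, and we use a vector-valued form of the version for products of spheres in~\cite{guth}. The gain construction combines a geometric mesh, as in $hp$ approximation~\cite{gb}, with local transformation operators~\cite{marchenko}.

\subsection{Structure of this paper}
Section~\ref{sect-plant} fixes the setting and bounds the cost of uniform accuracy. Section~\ref{sect-gain} constructs small gain-only operators. Section~\ref{sect-full} proves the lower bound for full-kernel operators and shows that its exponent has the right order. Section~\ref{sect-concl} discusses what remains open. Throughout, $C$ denotes an absolute constant that may change from line to line.

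\section{Reaction-diffusion plant}\label{sect-plant}
We study the system
\begin{equation}\label{plant}
u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=U(t),
\end{equation}
on $x\in(0,1)$, $t>0$. For an integer $r\geq1$ and $B\geq1$, the real coefficient $\lambda$ ranges over
\[
\Lambda_B^r=\left\{\lambda\in W^{r,\infty}(0,1):\ \|\lambda^{(i)}\|_\infty\leq B,\ 0\leq i\leq r\right\}.
\]
This set carries the supremum norm, in which it is compact. The largest of these classes is the Lipschitz class $\Lambda^1_B$. A gain $k\in L^2(0,1)$ defines the feedback
\begin{equation}\label{feedback}
U(t)=\int_0^1k(\xi)u(\xi,t)\,d\xi .
\end{equation}
We write $\Psi(x,\xi;s)$ for the solution of $\Psi_{xx}+\lambda(x)\Psi=s\Psi$ with $\Psi=0$ and $\Psi_x=1$ at $x=\xi$. It is entire in $s$. Square roots are principal.

\subsection{Backstepping design and kernel bounds}
For $c\geq0$, the transformation
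\[
w=(I-K)u=u-\int_0^xK(x,\xi)u(\xi,t)\,d\xi
\]
maps (\ref{plant}) to $w_t=w_{xx}-cw$, $w(0,t)=0$, see~\cite{sk}. The exact gain is $K_1=K(1,\cdot)$. On $\mathcal T=\{0\leq\xi\leq x\leq1\}$ the kernel is $K(x,\xi)=G(x+\xi,x-\xi)$, where
\begin{equation}\label{integral}
G(\alpha,\beta)=-\frac14\int_\beta^\alpha\left[\lambda\left(\tfrac t2\right)+c\right]dt+\frac14\int_\beta^\alpha\!\int_0^\beta\left[\lambda\left(\tfrac{t-t'}2\right)+c\right]G(t,t')\,dt'dt .
\end{equation}
Successive approximation gives $K=\sum_{n\geq0}K^{(n)}$, with $K^{(n)}$ homogeneous of degree $n+1$ in $\lambda+c$. If $\|\lambda+c\|_\infty\leq b$, induction yields
\begin{equation}\label{kbound}
|K^{(n)}(x,\xi)|\leq\frac{b\xi}2\,\frac{\left(b(x^2-\xi^2)/4\right)^n}{n!\,(n+1)!},\qquad |K(x,\xi)|\leq\frac b2\,\e^{\sqrt{b(x^2-\xi^2)}}.
\end{equation}
The kernel $L$ of the inverse $I+L$ satisfies an equation of the same form, with one sign changed and with $\lambda(\frac{t+t'}2)$ in the double integral. It therefore obeys the same bounds.

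\subsection{Size of an approximate operator}
An operator on a class of coefficients has \emph{code length} $p\geq1$ if it has the form $\lambda\mapsto\mathcal D(F(\lambda))$, where $F$ is a continuous map into $\R^p$ and the decoder $\mathcal D$ is arbitrary. It has \emph{rank} $p$ if in addition $\mathcal D$ is linear, so that the output is $\sum_{i=1}^pF_i(\lambda)e_i$ for fixed trunk functions $e_i$. A DeepONet with $p$ trunk functions has rank $p$. Any operator that reads $\lambda$ only at $p$ fixed points has code length $p$.

A kernel $\hat K\in\mathcal C^0(\mathcal T)$ is \emph{valid} for $\lambda$ if $\|(I-\hat K)u(\cdot,t)\|_{L^2}$ is nonincreasing along all solutions of (\ref{plant})--(\ref{feedback}) with $k=\hat K(1,\cdot)$. The full-kernel stability proof in~\cite[Theorem 5]{kbs}, whose hypotheses cover $\Lambda^2_B$, establishes this property.

\subsection{The cost of uniform accuracy}
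For $c=0$, the Dirichlet result~\cite[Theorem 6]{vk} requires a uniform gain error below
\[
\epsilon^*=\frac1{\sqrt{20}\,(1+B\e^{2B})}\leq\e^{-2B}.
\]
A standard antipodal argument shows that this requirement is expensive.

\begin{theorem}\label{th-uniform}
Let $B\geq1$ and $c=0$. If an operator of code length $p$ approximates $K_1$ within $\epsilon$ in the supremum norm for all $\lambda\in\Lambda_B^1$, then $\epsilon\geq1/(128(p+1)^2)$. In particular, $\epsilon<\epsilon^*$ requires $p+1>\e^B/12$.
\end{theorem}

\begin{proof}
Let $h=1/(4(p+1))$ and place on $[1/2,1]$ a row of $p+1$ tent functions of height $h$ and base $2h$. Consider their combinations with coefficient vector on the boundary of $[-1,1]^{p+1}$. By the Borsuk--Ulam theorem, some such combination $\lambda$ has the same code as $-\lambda$. The exact gains of $\lambda$ and $-\lambda$ thus differ by at most $2\epsilon$.

Terms of even degree cancel in this difference. By (\ref{kbound}), it equals $-\int_{1/2}^{(1+\xi)/2}\lambda$ up to an error of at most $h^3$. This integral changes by $h^2$ across a tent with coefficient $\pm1$. Hence $2\epsilon\geq h^2/2-h^3\geq h^2/4$.
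\end{proof}

\section{Gain-only operators}\label{sect-gain}
In this section $\lambda\in\Lambda_B^1$, and $K$ is the exact kernel for $c=37B$. We set
\[
b=38B,\qquad \Pi=\{s\in\mathbb C:\re s\geq-B\},\qquad z=\sqrt{s+c}.
\]
On $\Pi$ we have $\re z\geq6\sqrt B$ and $|\arg z|\leq\pi/4$.

\subsection{The accuracy that stability requires}
Define $\varphi_s(x)=z\Psi(x,0;s)/\sinh z$. Applying the backstepping transformation to $\e^{st}\varphi_s(x)$ gives
\begin{equation}\label{identity}
(I-K)\varphi_s=\frac{\sinh zx}{\sinh z},\qquad\text{so that}\qquad\varphi_s(1)-\int_0^1K_1\varphi_s=1 .
\end{equation}

\begin{lemma}\label{lem-stab}
For $s\in\Pi$ and $0\leq\xi\leq x\leq1$,
\begin{equation}\label{phibound}
|\Psi(x,\xi;s)|\leq\frac6{|z|}\e^{(x-\xi)\re z},\quad|\varphi_s(x)|\leq18\,\e^{-(1-x)\re z},\quad|\varphi_s'(x)|\leq3|z|\,\e^{-(1-x)\re z}.
\end{equation}
If $k\in L^2(0,1)$ and $\varphi_s(1)\neq\int_0^1k\varphi_s$ for all $s\in\Pi$, then (\ref{plant})--(\ref{feedback}) satisfies
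\begin{equation}\label{decay}
\|u(\cdot,t)\|_{L^2}\leq M\e^{-Bt}\|u(\cdot,0)\|_{L^2}
\end{equation}
for some $M=M(\lambda,k)$. This holds in particular if $|\int_0^1(k-K_1)\varphi_s|<1$ on $\Pi$.
\end{lemma}

\begin{proof}
Let $\zeta=\sqrt{s+2B}$, so that $|\zeta|^2\geq B$, $|\arg\zeta|\leq\pi/4$ and $|z|\leq6|\zeta|$. Write $\Psi_{xx}-\zeta^2\Psi=-(\lambda+2B)\Psi$. Variation of constants and Gronwall's inequality bound both $|\zeta\Psi|$ and $|\Psi_x|$ by $\exp((x-\xi)(\re\zeta+3B/|\zeta|))$. Moreover,
\[
\re(z-\zeta)=\re\frac{35B}{z+\zeta}\geq\frac{35B}{7\sqrt2\,|\zeta|}\geq\frac{3B}{|\zeta|}.
\]
Together with $|\sinh z|\geq\e^{\re z}/3$, this proves (\ref{phibound}).

The closed-loop operator is $\partial_x^2+\lambda$ on the dense domain $\{u\in H^2:u(0)=0,\ u(1)=\int_0^1ku\}$. Let $R_0(s)$ be the resolvent for $k=0$, and let $\psi_s=\Psi(\cdot,0;s)/\Psi(1,0;s)$. As $s\to\infty$ in $|\arg s|\leq3\pi/4$, we have $\|R_0(s)\|=O(1/|s|)$ and $\|\psi_s\|_{L^2}\to0$. The closed-loop resolvent
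\[
f\mapsto R_0(s)f+\frac{\int_0^1kR_0(s)f}{1-\int_0^1k\psi_s}\,\psi_s
\]
is therefore compact and of norm $O(1/|s|)$ for large $s$ in that sector. So the closed loop generates an analytic semigroup, whose growth bound is the largest real part of an eigenvalue. A point $s\in\Pi$ is an eigenvalue exactly when $\varphi_s(1)=\int_0^1k\varphi_s$, which gives (\ref{decay}). The last assertion follows from (\ref{identity}).
\end{proof}

The gain error thus matters only through its pairings with the functions $\varphi_s$. On a short interval, these pairings can be reproduced by a polynomial of low degree.

\begin{lemma}\label{lem-local}
Let $0<d\leq1$ and $n\geq1$. Let $a$ be the midpoint and $\ell=d/200$ the half-length of $I_d=[1-d,1-0.99d]$. Put $\omega=\min\{\ell,1/(2\sqrt b)\}$ and $A=\e^{11\sqrt{Bd}}$. There is a function $k_d$, depending continuously on $\lambda$, that is a real polynomial of degree less than $n$ on $[a-\omega,a+\omega]$, vanishes elsewhere, and satisfies
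\[
\sup_{s\in\Pi}\left|\int_{I_d}(k_d-K_1)\varphi_s\right|\leq168A\,10^{-n},\qquad\|k_d\|_{L^1}\leq2An(2\ell/\omega)^n .
\]
\end{lemma}

\begin{proof}
Move the origin to $a$ and let $Q=-(\lambda+c)$. We use the transformation operator
\[
(\Gamma q)(x)=q(x)+\int_{-x}^xH\left(\tfrac{x+t}2,\tfrac{x-t}2\right)q(t)\,dt
\]
of~\cite[Section 1.2]{marchenko}, where
\[
H(\alpha,\beta)=\frac12\int_0^\alpha Q(t)\,dt+\int_0^\alpha\!\int_0^\beta Q(t+t')H(t,t')\,dt'dt .
\]
It maps each solution of $q''=z^2q$ to the solution of $\varphi''=(z^2+Q)\varphi$ with the same Cauchy data at the origin. Successive approximation bounds the kernel of $\Gamma-I$ by $\frac12b|x|\e^{\sqrt b|x|}$. Hence $\|\Gamma-I\|\leq1/2$ on both $L^2(-\omega,\omega)$ and $L^\infty(-\omega,\omega)$. On $L^\infty(-\ell,\ell)$ we have $\|\Gamma\|\leq1+b\ell^2\e^{\sqrt b\ell}\leq\e^{\sqrt{Bd}}$. By (\ref{kbound}), $\int_{I_d}|K_1|\leq Bd\,\e^{9\sqrt{Bd}}\leq\e^{10\sqrt{Bd}}$. Consequently
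\begin{equation}\label{functional}
\left|\int_{-\ell}^{\ell}K_1\,\Gamma q\right|\leq A\|q\|_{L^\infty(-\ell,\ell)} .
\end{equation}

Define $k_d$ by the moment conditions
\begin{equation}\label{moments}
\int_{-\omega}^{\omega}k_d\,\Gamma q=\int_{-\ell}^{\ell}K_1\,\Gamma q\qquad\text{for all polynomials $q$ of degree less than $n$.}
\end{equation}
Since $\int_{-\omega}^\omega q\,\Gamma q\geq\frac12\int_{-\omega}^\omega q^2$, this linear system is uniquely solvable. Its entries, and hence its solution, are continuous in $\lambda$.

For $\deg q<n$, the Legendre expansion and Chebyshev's bound on the growth of polynomials give
\[
\|q\|_{L^\infty(-\ell,\ell)}\leq(2\ell/\omega)^n\,n(2\omega)^{-1/2}\|q\|_{L^2(-\omega,\omega)} .
\]
In (\ref{moments}), take for $q$ the polynomial that defines $k_d$. With (\ref{functional}) we obtain $(2\omega)^{1/2}\|k_d\|_{L^2}\leq2An(2\ell/\omega)^n$, and the $L^1$ bound follows.

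Finally, $\varphi_s=\Gamma q$ for $q(x)=q_0\cosh zx+q_1\sinh zx$, where $|q_0|+|q_1|\leq21\e^{-(1-a)\re z}$ by (\ref{phibound}). Since $50\ell|z|\leq(1-a)\re z$, we have $|q|\leq21$ on the complex disk $|x|\leq50\ell$. By (\ref{moments}), the error is unchanged if we subtract from $q$ its Taylor polynomial of degree $n-1$. The remainder is at most $42(|x|/(50\ell))^n$ for $|x|\leq\ell$. The error is therefore at most
\[
42A\,50^{-n}+2An\left(\frac{2\ell}\omega\right)^n\cdot\frac32\cdot42\left(\frac{\omega}{50\ell}\right)^n\leq168An\,25^{-n}\leq168A\,10^{-n}.\qedhere
\]
\end{proof}

\subsection{Stabilization with $O(\sqrt B)$ trunk functions}
We now apply Lemma~\ref{lem-local} on a mesh that is refined toward the actuated boundary.

\begin{theorem}\label{th-gain}
For every $B\geq1$ there is an operator $\lambda\mapsto\hat K_1$ on $\Lambda_B^1$, of rank $p\leq C\sqrt B$, such that every gain $k\in L^2(0,1)$ with $\|k-\hat K_1\|_{L^1}\leq1/40$ achieves (\ref{decay}). Gains achieving (\ref{decay}) for all $\lambda\in\Lambda^1_B$ can be produced by a DeepONet with $p$ trunk functions. They can also be selected from a fixed library of at most $\exp(CB\log2B)$ gains.
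\end{theorem}

\begin{proof}
Let $d_j=0.99^j$, and let $J$ be the first index with $Bd_J\leq10^{-4}$. Then $J\leq C\log2B$. Set $\hat K_1=\sum_{j=0}^{J-1}k_{d_j}$, using Lemma~\ref{lem-local} with
\[
n_j=\left\lceil5\sqrt{Bd_j}+\log_{10}(672J)\right\rceil .
\]
The supports and degrees do not depend on $\lambda$, so the rank is
\[
p=\sum_{j<J}n_j\leq C\sqrt B+CJ\log2J\leq C\sqrt B .
\]
Each interval $I_{d_j}$ contributes at most $1/(4J)$ to $|\int_0^1(\hat K_1-K_1)\varphi_s|$. By (\ref{kbound}) and (\ref{phibound}), the remaining interval $[1-d_J,1]$ contributes at most $18\cdot19Bd_J\e^{9\sqrt{Bd_J}}<1/4$. Thus $|\int_0^1(k-K_1)\varphi_s|\leq1/2+18/40<1$, and Lemma~\ref{lem-stab} applies.

The $p$ coefficients of $\hat K_1$ are uniformly continuous on $\Lambda_B^1$, and piecewise linear interpolation preserves this class. They are therefore uniform limits of continuous functions of finitely many samples of $\lambda$. By~\cite{cybenko}, such functions can be approximated uniformly by branch networks, and the $p$ trunk functions can be approximated in $L^1$ by trunk networks. We choose these so that the total $L^1$ error is at most $1/40$.

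Lastly, $\ell/\omega\leq\sqrt B$ in Lemma~\ref{lem-local}, so $\|\hat K_1\|_{L^1}\leq R:=\exp(C\sqrt B\log2B)$. A ball of radius $R$ in a $p$-dimensional normed space has a $1/40$-net with at most $(1+80R)^p$ elements. Such a net is the required library.
\end{proof}

\subsection{A subclass stabilized by one gain}
The lower bounds will be proved on the following subclass. Let
\[
\lambda_*(x)=\frac B{r!}\left(\tfrac12-x\right)_+^r-1,\qquad
\mathcal H_B^r=\left\{\lambda\in\Lambda_B^r:\ \lambda=\lambda_*\text{ on }[0,\tfrac12],\ \ -2\leq\lambda\leq0\text{ on }[\tfrac12,1]\right\}.
\]
No learning is needed to stabilize it.

\begin{theorem}\label{th-single}
For $r\geq1$ and $B>324$, a single gain $k\in L^2(0,1)$ achieves (\ref{decay}) for every $\lambda\in\mathcal H_B^r$.
\end{theorem}

\begin{proof}
Let $K$ and $\varphi_s^*$ correspond to $\lambda_*$. For $g\in L^2$, the function $\mathcal Mg(s)=\int_0^1g\varphi_s^*$ is continuous on $\Pi$ and vanishes at infinity. Suppose that a finite complex measure $\nu$ on $\Pi$ annihilates $\mathcal Mg$ for all $g$ supported in $[0,1/2]$. Then $\Phi=\int\varphi_s^*\,d\nu(s)$ vanishes on $[0,1/2]$, and so does
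\[
(I-K)\Phi=\int_\Pi\frac{\sinh zx}{\sinh z}\,d\nu(s).
\]
This function is holomorphic in the square $|\re x|+|\im x|<1$, where the integrand is uniformly bounded. It therefore vanishes identically. Hence $\Phi=0$, and $\nu$ annihilates $\mathcal MK_1$.

By the Hahn--Banach theorem, some $k$ supported in $[0,1/2]$ satisfies $|\mathcal M(k-K_1)|\leq1/2$ on $\Pi$. Since $\varphi^*_{\bar s}=\overline{\varphi^*_s}$, we may replace $k$ by its real part. For $\lambda\in\mathcal H_B^r$ we have $\varphi_s=\varphi_s^*$ on $[0,1/2]$, and (\ref{phibound}) gives
\[
|\varphi_s(1)-\varphi_s^*(1)|\leq\int_{1/2}^1|\Psi(1,\xi;s)\varphi_s^*(\xi)|\,d\xi\leq\frac{54}{|z|}<\frac12 .
\]
By (\ref{identity}), $\varphi_s(1)\neq\int_0^1k\varphi_s$ on $\Pi$, and Lemma~\ref{lem-stab} applies.
\end{proof}

\section{Full-kernel operators}\label{sect-full}
We prove the lower bound for a notion that is much weaker than validity. A \emph{trajectory} of the plant $\lambda$ is a function $u\in\mathcal C([0,\infty);L^2(0,1))$ whose odd extension in $x$ solves $u_t=u_{xx}+\lambda(|x|)u$ in distributions on $(-1,1)\times(0,\infty)$. This encodes $u(0,t)=0$ and imposes nothing at $x=1$, so the control is arbitrary.

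A set $\mathcal S\subset L^2(0,1)$ is a \emph{certificate} for $\lambda$ if
\begin{itemize}
\item[(i)] $\mathcal S$ is bounded and contains a nonzero function that vanishes on $(1/2,1)$;
\item[(ii)] every element of $\mathcal S$ is the initial state of a trajectory of the plant $\lambda$ that stays in $\mathcal S$.
\end{itemize}
If $\hat K$ is valid for $\lambda$, then $\{u:\|(I-\hat K)u\|_{L^2}\leq1\}$ is a certificate for $\lambda$, and it is determined by $\hat K$ alone. More generally, suppose that a functional is nonincreasing under some feedback, is bounded near the origin, and has bounded sublevel sets. Then its large sublevel sets are certificates. This includes functionals on $H^1$ states that satisfy finitely many linear compatibility conditions.

\subsection{Switching among plants with a common certificate}
Suppose that all plants in a nonempty family $\mathcal F\subset\mathcal H_B^r$ share a certificate $\mathcal S$, and fix $u_0\in\mathcal S$ as in (i). Let $\mathcal U$ consist of all concatenations of finitely many pieces of trajectories of plants in $\mathcal F$ that start at $u_0$ and stay in $\mathcal S$ for all $t\geq0$. By (ii), any $u\in\mathcal U$ can be stopped at any time and continued, within $\mathcal U$, with any plant in $\mathcal F$. Define the envelope
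\[
m(x)=\sup\{|u(x,t)|:\ u\in\mathcal U,\ t\geq0\},\qquad\tfrac12<x<1 .
\]

Extended by zero to $t<0$, each $u\in\mathcal U$ solves $u_t=u_{xx}+\tilde\lambda(x,t)u$ on $(1/2,1)\times\R$, with $-2\leq\tilde\lambda\leq0$. Interior parabolic estimates~\cite{lsu} show that $u$ is locally in $W^{2,1}_q$ for every finite $q$, and that $m$ is locally bounded because $\mathcal S$ is bounded. After scaling they also give, for $[y-\delta,y+\delta]\subset(1/2,1)$ and $x,x'\in[y-\delta/2,y+\delta/2]$,
\begin{equation}\label{interior}
|u(x,t)-u(x',t')|\leq\frac C\delta\left(|x-x'|+|t-t'|^{1/2}\right)\sup_{[y-\delta,y+\delta]}m .
\end{equation}
We write $\check u(x,s)=\int_0^\infty\e^{-st}u(x,t)\,dt$ for the Laplace transform.

\begin{lemma}\label{lem-convex}
The function $m$ is convex and does not vanish identically on any open interval.
\end{lemma}

\begin{proof}
A nonnegative affine function of $x$ is a supersolution, since $\tilde\lambda\leq0$. By the maximum principle, every $|u|$ lies below the chords of $m$. Hence $m$ is convex.

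Suppose that $m=0$ near a point $x$, and take $u\in\mathcal U$ with no switching. For $\re s>0$ we have $\check u''+(\lambda-s)\check u=-u_0$ and $\check u(0,s)=\check u(x,s)=\check u_x(x,s)=0$. Green's identity gives $\int_0^1u_0(\xi)\Psi(\xi,0;s)\,d\xi=0$, and this extends to all $s$ by analyticity. Thus $u_0$ is orthogonal to all Dirichlet eigenfunctions, which contradicts $u_0\neq0$.
\end{proof}

Next we show that switching between two plants that differ near a point $y$ creates an almost positive source there. A mixed second difference makes the source quadratic in the difference of the coefficients, so that oscillations in this difference do not cancel it.

\begin{lemma}\label{lem-pulse}
There is an absolute $h_0>0$ with the following property. Let $0<\eta\leq h\leq h_0$. Assume that $m(y)=1$, that $m\leq R$ on $[y-\delta,y+\delta]\subset(1/2,1)$, and that $R/\delta\leq h^{-1/2}$. Let $\lambda,\lambda+\mu\in\mathcal F$, where $\mu$ is $2$-Lipschitz, is supported in $[y-h,y+h]$, and has $\|\mu\|_\infty\geq\eta$. Let $d\geq2h$ with $y+d<1$.

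Then there are solutions $Y(\cdot,s)$ of $Y''+\lambda Y=sY$, $Y(0,s)=0$, and an entire function $Z$, such that $Y(y+d,\cdot)$ is holomorphic in $\re s>0$ and, for $\re s\geq1$,
\begin{align}
|Y(x,s)|&\leq4m(x)\qquad\text{for }\tfrac12<x\leq y-h,\label{left}\\
|Y(y+d,s)-Z(s)|&\leq4m(y+d),\label{right}\\
|Z(s)|&\leq C\e^{(d+h)\re\sqrt s},\label{Zup}\\
Z(s)&\geq\eta^{21}\e^{d\sqrt s}\qquad\text{for real }s\in[1,h^{-2}].\label{Zlow}
\end{align}
\end{lemma}

\begin{proof}
Choose $u\in\mathcal U$ and a time at which $|u(y,\cdot)|\geq3/4$. Take that time as the new origin. After an overall change of sign we may assume $u(y,0)\geq3/4$. By (\ref{interior}), $1/2\leq u(x,0)\leq2$ for $|x-y|\leq h$.

Put $T=\eta^8$. For $\alpha,\beta\in\{0,1\}$, let $u^{\alpha\beta}$ continue $u$ within $\mathcal U$, with coefficient $\lambda+\alpha\mu$ on $[0,T]$, $\lambda+\beta\mu$ on $[T,2T]$, and $\lambda$ afterwards. We choose the continuations so that $u^{\alpha0}=u^{\alpha1}$ on $[0,T]$. Then
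\[
v=u^{11}-u^{10}-u^{01}+u^{00}
\]
vanishes for $t\leq T$, is bounded in $L^2$, satisfies $|v(x,t)|\leq4m(x)$, and solves
\[
v_t=v_{xx}+\lambda v+f,\qquad f=\mu w\,\mathbf 1_{[T,2T]}(t),\qquad w=u^{11}-u^{01}.
\]

We first estimate $f$. On $[0,2T]$ we have $w_t=w_{xx}+\tilde\lambda w+\mu u^{11}\mathbf 1_{[0,T]}$ and $w(\cdot,0)=0$, where $\tilde\lambda$ is the coefficient of $u^{01}$. Let $g=\mu\,u(\cdot,0)$. Since $|\mu|\leq2h$, estimate (\ref{interior}) shows that $g$ is $C$-Lipschitz and that $|\mu u^{11}-g|\leq C\sqrt T$ for $0\leq t\leq T$. Let $w_0$ solve the heat equation on the real line with source $\mu u^{11}\mathbf 1_{[0,T]}$ and zero initial state. Duhamel's formula gives $|w_0|\leq CT$, and $|w_0-Tg|\leq CT^{3/2}$ for $T\leq t\leq2T$. At $x=y\pm\delta$ we have $|w-w_0|\leq3R$. The maximum principle on $[y-\delta,y+\delta]\times[0,2T]$ now yields
\[
|w-w_0|\leq CTt+3R\,\e^{t/T}\,\frac{\cosh((x-y)/\sqrt T)}{\cosh(\delta/\sqrt T)} .
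\]
The hypotheses imply $\delta\geq h^{1/2}$, $R\leq\eta^{-1/2}$ and $\delta/\sqrt T\geq\eta^{-3}$. The right side is therefore at most $CT^{3/2}$ for $|x-y|\leq h$. We conclude that
\[
f=T\mu(x)^2u(x,0)+O(T^{3/2})\qquad\text{on }[y-h,y+h]\times[T,2T],
\]
and $f=0$ elsewhere. The Lipschitz bound gives $\int\mu^2\geq\eta^3/3$. For small $h_0$, the positive and negative parts of $f$ thus satisfy
\begin{equation}\label{mass}
\iint f_+\geq\frac{\eta^{19}}7,\qquad\iint f_-\leq C\eta^{20},\qquad\iint|f|\leq1 .
\end{equation}

For $\re s>0$ we have $\check v''+(\lambda-s)\check v=-\check f$ and $\check v(0,s)=0$. Let $Y$ be the homogeneous solution that equals $\check v$ on $[0,y-h]$. Variation of constants gives
\[
Y(y+d,s)=\check v(y+d,s)+Z(s),\qquad Z(s)=\iint\Psi(y+d,\xi;s)\,\e^{-st}f(\xi,t)\,d\xi\,dt .
\]
Holomorphy, (\ref{left}) and (\ref{right}) follow from $|v|\leq4m$. Since $|\lambda|\leq2$ on $[1/2,1]$, Gronwall's inequality gives (\ref{Zup}).

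Now let $s=z^2$ with $1\leq z\leq1/h$. For $1/2\leq\xi\leq x$, comparison gives
\[
\frac{\sinh z(x-\xi)}z\leq\Psi(x,\xi;s)\leq\frac{\sinh((z+1)(x-\xi))}{z+1}.
\]
On the support of $f$, the weight $\Psi(y+d,\xi;s)\e^{-st}$ is therefore within absolute constant factors of $\min\{d,1/z\}\e^{dz}$. As $\min\{d,1/z\}\geq\eta$, the bounds (\ref{mass}) give (\ref{Zlow}) for small $h_0$.
\end{proof}

\subsection{Families without a common certificate}\label{sect-nocommon}
The control must respond to the source of Lemma~\ref{lem-pulse} from the right. Instability forces $\log m$ to have a slope of order at least $\sqrt B$, and causality forces this slope to keep growing toward the actuator, so fast that $m$ cannot remain finite. We make this precise by touching $\log m$ from above with a barrier.

Put $\sigma_0=B/(2\cdot4^rr!)$ and $E=\sqrt{\sigma_0}/512$. Let $\lambda\in\mathcal H_B^r$ and $x\geq1/2$, and let $\sigma$ be the largest Dirichlet eigenvalue of $\partial_x^2+\lambda$ on $(0,x)$. Testing with a half sine wave on $(0,1/4)$ gives $\sigma\geq2\sigma_0-1-16\pi^2$. For large $B$ we therefore have
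\begin{equation}\label{sigma}
1\leq\sigma_0\leq\sigma\leq B .
\end{equation}

On $(5/8,7/8)$ let $\varrho(x)=1/8-|x-3/4|$. Let $\kappa>0$ be a small constant, depending only on $r$, that is fixed in the next proof. The \emph{grid} consists of the points at which $\varrho=(1-\kappa^2)^n/8$ for some $n\geq0$. List them as $y_1,y_2,\ldots$ in order of nondecreasing $n$, so that $j\leq2n+1$. Define
\begin{equation}\label{scales}
\begin{gathered}
d_j=\kappa\varrho(y_j),\qquad\delta_j=\kappa d_j,\qquad\tau_j=\frac E{\varrho(y_j)^2},\qquad D_j=\tau_jd_j=\frac{\kappa E}{\varrho(y_j)},\\
\eta_j=\e^{-\sqrt\kappa D_j},\qquad h_j=\eta_j^{1/(r+1)},\qquad\mathcal I_j=[y_j-h_j,y_j+h_j].
\end{gathered}
\end{equation}
We have $D_j\geq8\kappa E\to\infty$ as $B\to\infty$. For large $B$ we also have $1/\varrho(y_j)\leq D_j$, and hence $n\leq\kappa^{-2}\log D_j$. Each of $B$, $1/\delta_j$, $\tau_j$ and $2^j$ is thus bounded by a polynomial in $D_j$ that depends only on $r$. Consequently, for every fixed $\varepsilon>0$ and all sufficiently large $B$,
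\begin{equation}\label{small}
\max\{B,\ 1/\delta_j,\ \tau_j,\ 2^j\}\leq h_j^{-\varepsilon}\qquad\text{for all }j .
\end{equation}
The neighbors of $y_j$ in the grid are at distance at least $\delta_j$. So the cells $\mathcal I_j$ are disjoint and lie in $(5/8,7/8)$.

\begin{lemma}\label{lem-nocommon}
For each $r\geq1$ there is a choice of $\kappa$ such that the following holds for all large $B$. Suppose that, for every $j$, the family $\mathcal F\subset\mathcal H_B^r$ contains two coefficients whose difference is $2$-Lipschitz, is supported in $\mathcal I_j$, and has supremum norm at least $\eta_j$. Then the plants in $\mathcal F$ have no common certificate.
\end{lemma}

\begin{proof}
Suppose that they have one. By Lemma~\ref{lem-convex}, $m$ is bounded on $[5/8,7/8]$ and is positive at some grid point. Hence $m(y_j)\e^{-E/\varrho(y_j)}$ attains a positive maximum over $j$. Fix a maximizing index and drop it from the notation. Rescale $\mathcal S$ and $u_0$ so that $m(y)=1$.

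Any $x$ with $|x-y|\leq2d$ lies between two grid points at which $\varrho\geq(1-\kappa^2)\varrho(x)$. Convexity of $m$ and maximality give
\begin{equation}\label{touch}
\log m(x)\leq\frac E{(1-\kappa^2)\varrho(x)}-\frac E{\varrho(y)}\leq\tau\left(\varrho(y)-\varrho(x)\right)+C_0\kappa D,\qquad|x-y|\leq2d .
\end{equation}
Here $C_0$ is absolute for $\kappa\leq1/4$, because $|\varrho(x)/\varrho(y)-1|\leq2\kappa$. We fix $\kappa$ so that
\[
\sqrt\kappa\leq\frac1{2000},\qquad4(r+1)(C_0+1)\sqrt\kappa\leq1 .
\]
Then $\e^{C_0\kappa D}\leq\eta^{-1}$, and $m\leq R:=\e^{(C_0+1)\kappa D}\leq h^{-1/4}$ on $[y-\delta,y+\delta]$. By (\ref{small}), Lemma~\ref{lem-pulse} applies to the two coefficients that differ in the cell at $y$. It provides $Y$ and $Z$.

\smallskip\noindent\emph{Case 1: $\varrho(y)\geq1/16$ or $y<3/4$.} Let $\sigma$ be the eigenvalue in (\ref{sigma}) for the interval $(0,y+d)$. Since $Y(0,\sigma)=0$, also $Y(y+d,\sigma)=0$. From (\ref{right}) and (\ref{Zlow}),
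\[
\eta^{21}\e^{d\sqrt\sigma}\leq4m(y+d).
\]
If $\varrho(y)\geq1/16$, then $\tau\leq256E\leq\sqrt\sigma/2$, so $d\sqrt\sigma\geq2D$, while (\ref{touch}) gives $m(y+d)\leq\eta^{-1}\e^D$. Otherwise $\varrho(y+d)=\varrho(y)+d$, and (\ref{touch}) gives $m(y+d)\leq\eta^{-1}\e^{-D}$. In both situations $\e^{(1-22\sqrt\kappa)D}=\eta^{22}\e^D\leq4$. This is false for large $B$.

\smallskip\noindent\emph{Case 2: $\varrho(y)<1/16$ and $y>3/4$.} Now (\ref{touch}) gives $m(x)\leq\eta^{-1}\e^{\tau(x-y)}$ for $|x-y|\leq2d$. For $\re s\geq1$ let $z=\sqrt s$, so that $|z|\leq\sqrt2\re z$, and define
\[
W(s)=\e^{-(d+h)z}\,Y(y+d,s).
\]
On $[y-2d,y-d]$ we have $|Y|\leq4\eta^{-1}\e^{-D}$ by (\ref{left}), and $|Y''|\leq3|s||Y|$. Hence $|Y'(y-d,s)|\leq C(d^{-1}+|s|)\eta^{-1}\e^{-D}$. Continuing this solution to $y+d$ by Gronwall's inequality, we obtain
\[
|Y(y+d,s)|\leq Cd^{-1}|z|\,\eta^{-1}\e^{2d\re z-D}.
\]
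In view of (\ref{small}), this gives
\begin{equation}\label{lowfreq}
|W(s)|\leq\eta^{-2}\e^{d\re z-D}\qquad\text{if }\re z\leq\tau .
\end{equation}
If $\re z\geq\tau$, then (\ref{right}) and (\ref{Zup}) give $|W(s)|\leq C+4\eta^{-1}\e^{D-d\re z}\leq\eta^{-2}$.

So $W$ is holomorphic and bounded by $\eta^{-2}$ on the whole half-plane $\re s\geq1$. On the boundary segment $\re s=1$, $|\im s|\leq\tau^2/5$, we have $|z|\leq\tau/2$, and (\ref{lowfreq}) improves the bound to $\eta^{-2}\e^{-D/2}$. The harmonic measure of this segment at $s=4\tau^2$ is at least $\frac2\pi\arctan\frac1{20}>\frac1{32}$. The two-constants theorem yields
\[
|W(4\tau^2)|\leq\eta^{-2}\e^{-D/64}.
\]
On the other hand, $2\tau h\leq1$ by (\ref{small}). So (\ref{right}) and (\ref{Zlow}) yield
\[
|W(4\tau^2)|\geq\e^{-1}\eta^{21}-4\eta^{-1}\e^{-D}.
\]
Together these give $\e^{-23\sqrt\kappa D}=\eta^{23}\leq5\e\cdot\e^{-D/64}$. Since $23\sqrt\kappa<1/64$, this too is false for large $B$. All the thresholds on $B$ are independent of the maximizing index, by (\ref{small}) and $D\geq8\kappa E$.
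\end{proof}

\subsection{The size of an operator that determines a certificate}
It remains to find such a family among the coefficients with a given code. We use the following fact. Its finite version for $p=1$ follows from~\cite[Theorem 1.2]{guth}.

\begin{lemma}\label{lem-top}
Let $X_j$ be the boundary of $[-1,1]^{N_j}$, where $N_j=2^{j-1}p+1$. Let $\Phi:\prod_{j\geq1}X_j\to\R^p$ be continuous in the product topology. Then there is a point $\theta=(\theta_j)$ such that, for every $j$, replacing $\theta_j$ by $-\theta_j$ does not change $\Phi(\theta)$.
\end{lemma}

\begin{proof}
Fix $J$ and freeze the blocks with $j>J$. For $v\in\{0,1\}^J\setminus\{0\}$ put
\[
\Phi_v(\theta)=\sum_{\epsilon\in\{\pm1\}^J}\epsilon_1^{v_1}\cdots\epsilon_J^{v_J}\,\Phi(\epsilon_1\theta_1,\ldots,\epsilon_J\theta_J).
\]
These maps form a section of $\bigoplus_v(\bigotimes_j\mathcal L_j^{\otimes v_j})^{\oplus p}$ over $\prod_{j\leq J}\mathbb{RP}^{N_j-1}$, where $\mathcal L_j$ is the tautological line bundle of the $j$th factor. The top Stiefel--Whitney class of this bundle is
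\[
\prod_{v\neq0}(v_1a_1+\cdots+v_Ja_J)^p\in\mathbb Z_2[a_1,\ldots,a_J]/(a_1^{N_1},\ldots,a_J^{N_J}).
\]
In the lexicographic order with $a_J>\cdots>a_1$, the leading monomial of the product is $\prod_ja_j^{2^{j-1}p}$. It has coefficient one and survives in the quotient. The section therefore has a zero. At that point $\Phi(\epsilon_1\theta_1,\ldots,\epsilon_J\theta_J)$ does not depend on $\epsilon$, since all its nontrivial Fourier coefficients vanish. A limit point of these zeros as $J\to\infty$ has the stated property.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th-lower}
For every $r\geq1$ there are $\gamma_r>0$ and $B_r$ such that the following hold for $B\geq B_r$.
\begin{itemize}
\item[(a)] Let $F:\mathcal H_B^r\to\R^p$ be continuous, and suppose that the plants in each fiber of $F$ have a common certificate. Then $p>\e^{\gamma_r\sqrt B}$.
\item[(b)] A collection of sets that contains a certificate for every $\lambda\in\mathcal H_B^r$ has at least $2^{\lfloor\exp(\gamma_r\sqrt B)\rfloor}$ members.
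\end{itemize}
In particular, the bound in (a) holds for the code length of any operator that returns a valid kernel for every $\lambda\in\mathcal H_B^r$, and hence for its numbers of trunk functions and of fixed sensors. The bound in (b) holds for any library that contains a valid kernel for every such $\lambda$.
\end{theorem}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem-nocommon}, and define $\gamma_r$ by $\gamma_r\sqrt B=2\kappa^{3/2}E/(r(r+1))$. By (\ref{scales}) and (\ref{small}), both $\e^{\gamma_r\sqrt B}$ and $2^j$ are at most $h_j^{-1/(4r)}$.

Fix $\chi\in\mathcal C_c^\infty(0,1)$ with $\|\chi\|_\infty=1$. Given integers $1\leq N_j\leq h_j^{-1/(2r)}$, divide $\mathcal I_j$ into $N_j$ equal intervals. On the $i$th of them place a rescaled copy $\chi_{j,i}$ of $\chi$, of height $\eta_j$. Its derivatives of orders $0$ to $r$ are at most $C_r\eta_j(N_j/h_j)^r\leq C_rh_j^{1/2}\leq1$ for large $B$. Therefore
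\[
\lambda_\theta=\lambda_*+\sum_{j\geq1}\sum_{i=1}^{N_j}\theta_{j,i}\chi_{j,i},\qquad\theta_j\in[-1,1]^{N_j},
\]
belongs to $\mathcal H_B^r$ and depends continuously on $\theta$. Changing only the block $\theta_j$ changes $\lambda_\theta$ by a $2$-Lipschitz function supported in $\mathcal I_j$.

For (a), suppose that $p\leq\e^{\gamma_r\sqrt B}$. Then the choice $N_j=2^{j-1}p+1$ is allowed. Apply Lemma~\ref{lem-top} to $\Phi(\theta)=F(\lambda_\theta)$. Negating $\theta_j$ changes the coefficient by $2\eta_j$ in the supremum norm. So one fiber of $F$ satisfies the hypothesis of Lemma~\ref{lem-nocommon}, which is a contradiction.

For (b), take $N_j=N=\lfloor\e^{\gamma_r\sqrt B}\rfloor$ and $\theta_j\in\{\pm1\}^N$. We may assume that the collection is finite. By Lemma~\ref{lem-nocommon}, each of its sets $\mathcal S$ has an index $j(\mathcal S)$ such that no two parameters certified by $\mathcal S$ differ only in block $j(\mathcal S)$. Let $J$ be the largest of these indices, and freeze the later blocks. Each set certifies at most a fraction $2^{-N}$ of the remaining $2^{NJ}$ parameters. Hence at least $2^N$ sets are needed.

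The last assertions follow because a valid kernel determines a certificate.
\end{proof}

Theorems~\ref{th-single} and~\ref{th-lower} are compatible, since the single gain stabilizes each plant separately and need not tolerate switching among them. Parts (a) and (b) also hold for the Neumann condition $u_x(0,t)=0$. In the proofs one uses even extensions and solutions with $Y'(0)=0$, and (\ref{sigma}) remains true for the corresponding eigenvalue.

\subsection{A matching full-kernel construction}
The order $\sqrt B$ of the exponent cannot be increased.

\begin{theorem}\label{th-upper}
For $B\geq1$ there is an operator of rank at most $\e^{C\sqrt B}$ that returns a valid kernel for every $\lambda\in\Lambda_B^1$. Valid kernels can also be selected from a library of size at most $\exp(\e^{C\sqrt B})$.
\end{theorem}

\begin{proof}
Take $c=0$. By (\ref{kbound}) and differentiation of (\ref{integral}), the functions $\lambda(x)$ and $\lambda(\xi)K(x,\xi)$ have supremum norms and Lipschitz constants at most $\e^{C\sqrt B}$. Let $P_0$ and $P_1$ be their piecewise linear interpolants on uniform meshes of size $h$ on $[0,1]$ and $\mathcal T$. The interpolation errors are at most $\epsilon=h\e^{C\sqrt B}$.

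Define $\hat K$ by the right side of (\ref{integral}), with $P_0$ in place of $\lambda$ in the first integral and $P_1$ in place of $\lambda K$ in the second. It depends linearly on $O(h^{-2})$ nodal values, which are continuous in $\lambda$. Moreover $\hat K\in W^{2,\infty}(\mathcal T)$, $\|\hat K-K\|_\infty\leq\epsilon$, and
\[
\hat K(x,0)=0,\qquad2\frac d{dx}\hat K(x,x)=-P_0,\qquad\hat K_{xx}-\hat K_{\xi\xi}=P_1 .
\]
Under the gain $\hat K(1,\cdot)$, the function $\hat w=(I-\hat K)u$ vanishes at both ends. Integration by parts gives
\[
\hat w_t=\hat w_{xx}+(\lambda-P_0)u+\int_0^x\left(P_1(x,\xi)-\lambda(\xi)\hat K(x,\xi)\right)u(\xi,t)\,d\xi .
\]
Let $R=1+B\e^{\sqrt B}\geq\|I+L\|$. If $\epsilon R\leq1/2$, a Neumann series gives $\|u\|_{L^2}\leq2R\|\hat w\|_{L^2}$, and so
\[
\frac12\frac d{dt}\|\hat w\|_{L^2}^2\leq\left(-\pi^2+4(1+B)R\epsilon\right)\|\hat w\|_{L^2}^2 .
\]
A mesh with $1/h\leq\e^{C\sqrt B}$ makes the right side nonpositive. The argument is unaffected if the nodal values are rounded to multiples of $h$. This leaves at most $(\e^{C\sqrt B}/h)^{C/h^2}\leq\exp(\e^{C\sqrt B})$ kernels.
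\end{proof}

\section{Conclusion}\label{sect-concl}
For Dirichlet reaction-diffusion plants in $\Lambda_B^r$, stabilizing gains can be generated from $O(\sqrt B)$ trunk functions, while the least number that generates valid kernels is $\exp(\Theta(\sqrt B))$. No sharper estimate of the perturbed target system, and no other choice of coercive Lyapunov functional, removes the exponential cost as long as the functional is determined by the network's output. The gain-only approach avoids this cost when its error is measured against the functions $\varphi_s$, which suggests using these pairings as a training loss.

The results have limits. They are asymptotic in $B$, and our constant $\gamma_r$ is very small. The gains of Theorem~\ref{th-gain} need not be uniformly close to the backstepping gain, and we have not estimated their overshoot $M$. We have not shown that $\sqrt B$ trunk functions are necessary, nor bounded the branch network or the number of sensors that a gain-only operator needs on all of $\Lambda_B^r$. Finally, the construction in Section~\ref{sect-gain} relies on parabolic smoothing, and whether a similar separation holds for the hyperbolic plants of~\cite{vk} is not settled here.

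\end{document}
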